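\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bsi}{{\boldsymbol{i}}}
\newcommand{\Nsub}{{N_{\rm sub}}}
\newcommand{\Nens}{{N_{\rm ens}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dW}{\mathrm{d}_{\rm W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
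\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Learning Rate Conditions for Ensemble Kalman Inversion\\ with Subsampling in Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how often the data have to be switched in Ensemble Kalman Inversion (EKI) with subsampling. The existing convergence theorem for nonlinear forward operators assumes that the mean waiting time $\eta(t)$ between switches tends to zero, that each data subset has a strongly convex potential, and that the ensemble is large. We remove all three assumptions. If the total potential has a single critical point, at which not all subset gradients vanish, we give a necessary and sufficient condition for convergence in Wasserstein distance. For monotone $\eta$ it reads $\eta(t)=o(t)$. Almost sure convergence is decided by an integral test with threshold $t/\log\log t$. This test also applies to potentials with several critical points, and the switching then prevents convergence to saddle points that can trap the EKI with full data. For polynomially growing $\eta$ we prove a central limit theorem, which gives the exact Wasserstein rate and its constant.
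\end{abstract}

\section{Introduction}\label{sec:intro}
When a physical model is calibrated against images, a few parameters are fitted to a very large number of observations. In the guide wire study of Hanu, Hesser, Kanschat, Moviglia, Schillings and Stallkamp \cite{HHKMSS}, two material constants are estimated from almost $400{,}000$ pixels. The Ensemble Kalman Inversion (EKI) suits such problems because it needs no derivatives of the simulator. To limit its cost, those authors show the ensemble one piece of the image at a time and replace the piece at random times. The mean waiting time $\eta(t)$ between replacements is called the learning rate.

The available theory requires $\eta(t)\to0$, so that the data are replaced ever more often. This is hard to implement. In \cite[Section 5]{HHKMSS} the decaying learning rate is followed only up to time $10$, in a run of length $10^4$, because of the minimal step size of the ODE solver. We show that the requirement is unnecessary and find the condition that replaces it. The reason is that the ensemble covariance decays like $1/t$. The particles therefore move on the time scale $\log t$, and the effective step size is $\eta(t)/t$.

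\subsection{Literature overview}\label{subsec:literature}
The EKI was proposed in \cite{ILS}. Its continuous-time form is studied in \cite{SS}, and Tikhonov regularisation was added in \cite{CST}. For nonlinear operators and full data, Weissmann \cite{W} bounds the covariance from above and below by multiples of $1/t$, compares the dynamics with a preconditioned gradient flow, and proves convergence under strong convexity. Chada and Tong \cite{CT} treat a discrete scheme with additive inflation and relate it to the Gauss--Newton method. The recent method of \cite{LLSW} randomises the particles rather than the data and is analysed for linear problems.

Mini-batches were used in the EKI by Kovachki and Stuart \cite{KS}. Building on the continuous-time model of stochastic gradient descent due to Latz \cite{L}, Hanu, Latz and Schillings \cite{HLS} introduced the single-subsampling scheme considered here. They prove convergence in Wasserstein distance for linear operators and $\eta(t)\to0$. The closest result to ours, and the only one we know for this scheme with nonlinear operators, is \cite[Theorem 4.5]{HHKMSS}. It asserts the same convergence, without a rate. It assumes that all subset potentials are strongly convex, that $\eta(t)\to0$, that the ensemble size exceeds the dimension, and that a rate exponent from \cite{W} satisfies $\alpha>2$. Its proof also neglects the difference of two empirical covariances by a mean-field argument for large ensembles. Our proofs do not use that theorem.

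Several of our tools come from stochastic approximation. Comparison with an averaged equation on finite windows is the ODE method \cite{KC,B}. Exponential summability conditions like (AS) below appear as sufficient conditions in \cite{B}, and limit covariances given by Lyapunov equations are classical \cite{F}. Avoidance of unstable points goes back to \cite{P,BD}; see \cite{QMMZ} for a recent pathwise approach. We combine an invariant cone with the variation of one switching time. Varying switching times is a device used in \cite{BH,BLMZ} to obtain densities for switched systems. Finally, $1/t$ is known to be the critical jump rate for the occupation measure of a discrete-time Markov chain that slows down \cite{DS,BC}. Bouguet and Cloez \cite{BC} also give a sufficient condition for the strong law and a central limit theorem for such chains.

\subsection{Contributions and outline}\label{subsec:contributions}
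We keep the algorithm and the regularity assumptions of \cite{HHKMSS}. The ensemble may have any size $\Nens\ge2$, and no subset potential needs to be convex. With $\eta^*(t):=\max_{s\le t}\eta(s)$, the two relevant conditions are
\begin{align}
\lim_{t\to\infty}\int_t^{(1+h)t}\frac{\mathrm{d}s}{\eta(s)}&=\infty &&\text{for every }h>0,\tag{W}\label{W}\\
\int_1^\infty\exp\Big(-\frac{x\,t}{\eta^*(t)}\Big)\frac{\mathrm{d}t}{t}&<\infty &&\text{for every }x>0.\tag{AS}\label{AS}
\end{align}
For a total potential with isolated critical points and a linearly growing gradient, we prove the following.
\begin{itemize}
\item If there is only one critical point, then \eqref{W} is necessary and sufficient for convergence in Wasserstein distance (Theorem~\ref{thm:main}(i)).
\item Under \eqref{AS} the ensemble converges almost surely. If $\eta$ is monotone and \eqref{AS} fails, it converges with probability zero (Theorem~\ref{thm:main}(ii),(iii)).
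\item Under \eqref{AS}, and for every initial ensemble, the limit is almost surely not a saddle point at which some subset gradient has an unstable component (Theorem~\ref{thm:main}(ii)).
\item If the critical point is unique and nondegenerate and $\eta(t)\sim\eta_0t^{1-2\gamma}$, with $\gamma>0$ in an explicit range, the error multiplied by $t^\gamma$ has an explicit Gaussian limit (Theorem~\ref{thm:rate}). The particles then have error of order $n^{-1/2}$ after $n$ switches, which is impossible when $\eta(t)\to0$.
\end{itemize}
The two necessity statements exclude the case in which all subset potentials share a critical point. Some such exclusion is needed, since switching has no effect if all subsets are equal.

Section~\ref{sec:problem} states the inverse problem. Section~\ref{sec:eki} contains estimates for the EKI along an arbitrary deterministic switching signal. Random switching and the main theorems are treated in Section~\ref{sec:sub}. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}.

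\subsection{Notation}\label{subsec:notation}
We write $|\cdot|$ for Euclidean and operator norms, $x\otimes y:=xy^\top$, and $\|Y\|_p:=(\E|Y|^p)^{1/p}$ for $1\le p<\infty$. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the problem, on the initial ensemble and on fixed parameters such as $p$, but not on time or on the realisation of the switching. For $q\in(0,1]$, let $\dW$ be the Wasserstein distance with cost $\min\{1,|u-u'|^q\}$, as in \cite{HHKMSS}. If $\mathcal L(Y)$ is the law of $Y$, then
\[
\dW(\delta_z,\mathcal L(Y))=\E\min\{1,|Y-z|^q\}.
\]
Convergence to $\delta_z$ in $\dW$ is therefore the same as convergence to $z$ in probability.

\section{Parameter estimation problem}\label{sec:problem}
A parameter $u\in\R^{d_0}$ is to be recovered from a noisy observation $y$ of $G(u)$. We normalise the noise covariance to the identity. The data and the operator are split into blocks $y_i$ and $G_i$, $i\in I:=\{1,\dots,\Nsub\}$. For a symmetric positive definite matrix $C_0$ put
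\[
R_i(u):=\begin{pmatrix}G_i(u)-y_i\\ C_0^{-1/2}u\end{pmatrix},\qquad
\Phi_i(u):=\frac12|R_i(u)|^2,\qquad f:=\frac1\Nsub\sum_{i\in I}\Phi_i .
\]
The subset potentials $\Phi_i$ thus include the regularisation, and $\Nsub f$ is the Tikhonov functional $\Phi^{\rm reg}$ of \cite{HHKMSS}. The task is to minimise $f$.

\section{Ensemble Kalman inversion (EKI)}\label{sec:eki}
A \emph{signal} is a measurable map $\bsi:[0,\infty)\to I$. Fix $\Nens\ge2$, $J:=\{1,\dots,\Nens\}$, an inflation parameter $\rho\in[0,1)$, and a deterministic initial ensemble whose members are not all equal. The particles solve
\begin{equation}\label{eq:flow}
\frac{\mathrm{d}u^{(j)}_t}{\mathrm{d}t}=-\Ch^{uR}_t\Big[(1-\rho)R_{\bsi(t)}(u_t^{(j)})+\rho\bar R_t\Big]\qquad(j\in J).
\end{equation}
Here $m_t$ and $\bar R_t$ are the averages over $j$ of $u_t^{(j)}$ and $R_{\bsi(t)}(u^{(j)}_t)$, $e_t^{(j)}:=u_t^{(j)}-m_t$, and
\[
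\Ch_t^{uR}:=\frac1{\Nens-1}\sum_{j}e_t^{(j)}\otimes\big(R_{\bsi(t)}(u_t^{(j)})-\bar R_t\big),\qquad
\Ch_t:=\frac1{\Nens-1}\sum_{j}e_t^{(j)}\otimes e_t^{(j)} .
\]
Writing out the two blocks of $R_i$ gives equation (4.2) of \cite{HHKMSS}, and equation (4.1) there if $\rho=0$. The case $\Nsub=1$ is the EKI with full data.

The right hand side of \eqref{eq:flow} is a linear combination of the $e_t^{(j)}$. Hence the particles stay in the affine hull $\mathcal B$ of the initial ensemble, which is the subspace property of \cite{ILS,CST}. \emph{From now on we identify $\mathcal B$ with $\R^d$, and all derivatives, critical points and minimisers refer to $\mathcal B$.} Then $\Ch_0$ is invertible, and the lower block of $R_i$ is an injective affine map. We use the Gauss--Newton matrices and a rescaled inverse,
\[
F_i:=DR_i^\top DR_i,\qquad F:=\frac1\Nsub\sum_iF_i\ge c\,\Id,\qquad Q(z):=\big(2(1-\rho)F(z)\big)^{-1}.
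\]
Equation \eqref{eq:flow} and the assumptions below are preserved by linear changes of coordinates. For any one point $z$ we may therefore arrange that $Q(z)=\Id$.

\subsection{Convergence analysis of EKI}\label{subsec:pathwise}
The first assumption is in force throughout the paper.

\begin{assumption}\label{ass:reg}
For each $i\in I$, the map $G_i$ is $C^2$ with bounded first and second derivatives, and $\nabla\Phi_i$ is Lipschitz continuous.
\end{assumption}

\begin{assumption}\label{ass:land}
The potential $f$ satisfies:
\begin{enumerate}[(i)]
\item its critical points are isolated;
\item $\liminf_{|u|\to\infty}|\nabla f(u)|/|u|>0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}
Assumption~\ref{ass:reg} is \cite[Assumption 4.1]{HHKMSS} without the convexity. The three bounds correspond to the constants $c_{lip}$, $b_{res}$ and $L$ there. If $f$ is strongly convex, then Assumption~\ref{ass:land} holds, and there is exactly one critical point, with positive definite Hessian. If $G$ and its first two derivatives are bounded, then Assumptions~\ref{ass:reg} and~\ref{ass:land}(ii) hold automatically.
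\end{remark}

To measure how evenly a signal uses the subsets, define
\begin{gather*}
\chi_i(t):=\mathbf 1[\bsi(t)=i]-\frac1\Nsub,\qquad S_i(t):=\int_0^t\chi_i(s)\dd s,\\
\eps(t):=t^{-1/2}+\frac1t\max_{i\in I}\max_{t\le s\le2t}|S_i(s)-S_i(t)|,\qquad \eps_n:=\eps(2^n).
\end{gather*}
We call the signal \emph{balanced} if $S_i(t)=o(t)$ for all $i$. Summing over dyadic intervals shows that this is equivalent to $\eps_n\to0$.

The bounds \eqref{eq:cov} and \eqref{eq:mean} below are versions of \cite[Lemmas 4.3--4.5]{W} that are uniform in the signal. We derive them from the equation for the inverse covariance, which is familiar from the linear theory \cite{GHLS}.

\begin{lemma}\label{lem:cov}
For every signal, \eqref{eq:flow} has a unique global absolutely continuous solution, and
\begin{gather}
\frac{c}{1+t}\Id\le\Ch_t\le\frac K{1+t}\Id,\qquad \Big|\frac{\mathrm{d}\Ch_t}{\mathrm{d}t}\Big|\le\frac K{(1+t)^2},\label{eq:cov}\\
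\big|\dot m_t+\Ch_t\nabla\Phi_{\bsi(t)}(m_t)\big|\le K\frac{1+|m_t|}{(1+t)^{3/2}}.\label{eq:mean}
\end{gather}
Moreover, for all $z\in\R^d$ and $t\ge1$,
\begin{equation}\label{eq:GN}
|t\Ch_t-Q(z)|\le K\Big(t^{-1/2}+\frac1t\max_i|S_i(t)|+\frac1t\int_0^t|m_s-z|\dd s\Big).
\end{equation}
\end{lemma}

\begin{proof}
The vector field is measurable in time and locally Lipschitz in the particles, so there is a unique local solution. Dropping the indices $t$ and $\bsi(t)$, we have almost everywhere
\[
\dot m=-\Ch^{uR}\bar R,\qquad \frac{\mathrm{d}\Ch}{\mathrm{d}t}=-2(1-\rho)\Ch^{uR}(\Ch^{uR})^\top .
\]
Thus $\Ch$ is nonincreasing. As $R$ is Lipschitz, $|\Ch^{uR}|\le K|\Ch|$ and $|\dot m|\le K(1+|m|)$. The solution is therefore global, and it is bounded on bounded time intervals uniformly in the signal.

Write $R(u^{(j)})=R(m)+DR(m)e^{(j)}+r^{(j)}$, where $|r^{(j)}|\le K|\Ch|$. Then
\[
\Ch^{uR}=\Ch\,DR(m)^\top+E,\qquad E:=\frac1{\Nens-1}\sum_je^{(j)}\otimes r^{(j)},\qquad|E|\le K|\Ch|^{3/2}.
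\]
As long as $P:=\Ch^{-1}$ exists, it satisfies
\begin{equation}\label{eq:prec}
\dot P=2(1-\rho)\big(DR(m)^\top+PE\big)\big(DR(m)^\top+PE\big)^\top .
\end{equation}
The lower block of $R$ is affine and injective, and the corresponding columns of $E$ vanish. Hence $\dot P\ge c\,\Id$, which gives $|\Ch_t|\le K/(1+t)$. From $e^{(j)}\otimes e^{(j)}\le(\Nens-1)\Ch$ we get $|P^{1/2}e^{(j)}|^2\le\Nens-1$, and so $|PE|\le K|P|^{1/2}|\Ch|$. It follows that
\[
\operatorname{tr}\dot P\le K+K(1+t)^{-2}\operatorname{tr}P .
\]
Gronwall's inequality gives $\operatorname{tr}P_t\le K(1+t)$. So $\Ch_t$ stays invertible, and \eqref{eq:cov} holds. Since $|\bar R-R(m)|\le K|\Ch|$ and $|R(m)|\le K(1+|m|)$, the bound on $E$ yields \eqref{eq:mean}.

We now know that $|PE|\le K(1+t)^{-1/2}$. Integrating \eqref{eq:prec} gives
\[
\frac{P_t}t=\frac{2(1-\rho)}t\int_0^tF_{\bsi(s)}(m_s)\dd s+O(t^{-1/2}).
\]
The $F_i$ are Lipschitz and $F_{\bsi(s)}(z)=F(z)+\sum_i\chi_i(s)F_i(z)$. Hence $|P_t/t-Q(z)^{-1}|$ obeys the bound in \eqref{eq:GN}. Both $t\Ch_t$ and $Q(z)$ are bounded, so \eqref{eq:GN} follows.
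\end{proof}

Two consequences will be used repeatedly. For $t\ge1$ and $s\in[t,2t]$,
\begin{equation}\label{eq:window}
|u_t^{(j)}-m_t|\le Kt^{-1/2},\qquad |m_s|+t|\dot m_s|\le K(1+|m_t|).
\end{equation}
The second bound follows from $|\dot m_s|\le K(1+|m_s|)/s$ by Gronwall's inequality. By the first, it suffices to study the mean.

Put $U:=(f-\min f)^{1/2}$. Since $\nabla f$ is Lipschitz, $|\nabla f|\le KU$, and so $U$ is Lipschitz. Because of the regularisation, $1+U(u)$ is comparable to $1+|u|$.

\begin{lemma}\label{lem:compare}
Let $t\ge1$, and let $\varphi$ solve $\dot\varphi_s=-\Ch_s\nabla f(\varphi_s)$ with $\varphi_t=m_t$. Then for $s\in[t,2t]$
\begin{equation}\label{eq:shadow}
|m_s-\varphi_s|\le K\eps(t)(1+U(m_t)),\qquad U(m_s)\le U(m_t)+K\eps(t)(1+U(m_t)).
\end{equation}
If $a\ge0$ and $\mu>0$ are such that $|\nabla f|\ge\mu U$ on $\{U\ge a\}$, then
\begin{equation}\label{eq:contract}
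U(m_{2t})\le\max\{\theta U(m_t),a\}+K\eps(t)(1+U(m_t)),
\end{equation}
where $\theta\in(0,1)$ depends on $\mu$ but not on $t$ or on the signal.
\end{lemma}

\begin{proof}
Let $b_i(s):=\Ch_s\nabla\Phi_i(m_s)$. By \eqref{eq:cov} and \eqref{eq:window}, $t|b_i|+t^2|\dot b_i|\le K(1+|m_t|)$ on $[t,2t]$. Integration by parts gives $|\int_t^s\chi_ib_i|\le K\eps(t)(1+|m_t|)$. Since $\nabla\Phi_{\bsi(s)}=\nabla f+\sum_i\chi_i(s)\nabla\Phi_i$, we obtain from \eqref{eq:mean}
\[
|m_s-\varphi_s|\le K\eps(t)(1+|m_t|)+\frac Kt\int_t^s|m_v-\varphi_v|\dd v .
\]
Gronwall's inequality proves the first bound in \eqref{eq:shadow}. The second follows because $U$ is Lipschitz and $U(\varphi_s)$ is nonincreasing. While $U(\varphi_s)\ge a$, we have $\frac{\mathrm{d}}{\mathrm{d}s}U(\varphi_s)^2\le-c\mu^2U(\varphi_s)^2/s$. Hence $U(\varphi_{2t})\le\max\{\theta U(m_t),a\}$ with $\theta=2^{-c\mu^2/2}$, which gives \eqref{eq:contract}.
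\end{proof}

\begin{proposition}\label{prop:path}
Let Assumption~\ref{ass:land}(i) hold and let the signal be balanced. If Assumption~\ref{ass:land}(ii) holds, or if $\sum_n\eps_n<\infty$, then $m_t$ converges to a critical point of $f$.
\end{proposition}

\begin{proof}
Let $U_n:=U(m_{2^n})$. In the first case \eqref{eq:contract} holds for some large $a$, so $U_{n+1}\le(\theta+K\eps_n)U_n+a+K\eps_n$. In the second case we use $1+U_{n+1}\le(1+K\eps_n)(1+U_n)$. In both cases $(U_n)$ is bounded, and hence so is $(m_t)$.

Consider $\varphi$ on $[2^n,2^{n+1}]$. Since $|\frac{\mathrm{d}}{\mathrm{d}s}\nabla f(\varphi_s)|\le K|\nabla f(\varphi_s)|/s$, the norm $|\nabla f(\varphi_s)|$ stays between two constant multiples of $|\nabla f(m_{2^n})|$. With $f_n:=f(m_{2^n})$, \eqref{eq:cov} and \eqref{eq:shadow} give
\begin{equation}\label{eq:descent}
f_{n+1}\le f_n-c|\nabla f(m_{2^n})|^2+o(1).
\end{equation}
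Suppose that $v$ is not a critical value. The sublevel sets of $f$ are compact, so there is $r>0$ with $|\nabla f|\ge r$ on $\{|f-v|\le r\}$. Treating the cases $f_n\le v-r$ and $v-r<f_n\le v$ separately, we see from \eqref{eq:descent} that $f_n\le v$ implies $f_{n+1}\le v$ for large $n$. Thus $v$ does not lie strictly between $\liminf f_n$ and $\limsup f_n$. A bounded interval contains only finitely many critical values, so $f_n$ converges.

Now \eqref{eq:descent} gives $\nabla f(m_{2^n})\to0$, and comparison with $\varphi$ gives $\nabla f(m_t)\to0$. The set of limit points of the bounded path $m$ is connected and consists of isolated critical points. It is therefore a single point.
\end{proof}

In the opposite direction, a long stay on one subset moves the mean by a definite amount.

\begin{lemma}\label{lem:hold}
Let $\nabla\Phi_i(z)\ne0$. There is $h_0>0$ such that, whenever $0<h\le h_0$, $t\ge h^{-2}$ and $\bsi=i$ on $[t,(1+h)t)$,
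\[
|m_t-z|+|m_{(1+h)t}-z|\ge h^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $h\le1$ and $|m_t-z|\le h$. By \eqref{eq:window}, $|m_s-z|\le Kh$ on the interval, where $K$ depends on $z$. Then \eqref{eq:cov} and \eqref{eq:mean} give
\[
m_{(1+h)t}-m_t=-\Big(\int_t^{(1+h)t}\Ch_s\dd s\Big)\nabla\Phi_i(z)+O(h^2).
\]
The matrix is at least $ch\,\Id$. So the norm is at least $ch|\nabla\Phi_i(z)|-Kh^2$, which exceeds $h^2$ for small $h$.
\end{proof}

\section{Subsampling in EKI}\label{sec:sub}
Let $\Nsub\ge2$. A \emph{learning rate} is a continuous function $\eta:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\eta^{-1}=\infty$. The last condition says only that switching never stops. In particular, $\eta$ may be unbounded. The signal is now the index process of \cite{L,HLS,HHKMSS}, that is, the Markov process on $I$ that jumps to each other state at rate $((\Nsub-1)\eta(t))^{-1}$. Its initial law is arbitrary, so all results also hold conditionally on $\bsi(0)=i_0$. We write $(\cF_t)$ for its filtration.

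The following construction is equivalent. Put $\kappa:=\Nsub/(\Nsub-1)$. Let $0=T_0<T_1<\cdots$, where $(T_k)_{k\ge1}$ is a Poisson process with intensity $\kappa/\eta$. Let $\xi_0=\bsi(0)$, and let $\xi_1,\xi_2,\dots$ be uniform on $I$, with all $\xi_k$ and the Poisson process independent. Then set $\bsi=\xi_k$ on $[T_k,T_{k+1})$.

We use Bernstein's inequality for martingales \cite[Lemma 2.1]{vdG}. If $M$ is a locally square integrable martingale that starts at zero, has jumps bounded by $b$, and satisfies $\langle M\rangle\le v$, then $\PP(\sup|M|\ge x)\le2\exp(-x^2/(2v+2bx))$.

\begin{lemma}\label{lem:conc}
Let $1\le p<\infty$.
\begin{enumerate}[(i)]
\item For $t\ge0$ and $\ell>0$, $\|S_i(t+\ell)-S_i(t)\|_p\le K(\eta^*(t+\ell)\,\ell)^{1/2}$.
\item Under \eqref{W} there are deterministic $\bar\eps_n\to0$ with $\E[\eps_n^p\,|\,\cF_{2^n}]\le\bar\eps_n^{\,p}$. If $\eta(t)=O(t^{1-2\gamma})$ with $0<\gamma\le\frac12$, one can take $\bar\eps_n=K2^{-n\gamma}$.
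\item Under \eqref{AS} the index process is almost surely balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[t,t+\ell]$ define
\[
\psi(s):=\int_s^{t+\ell}\exp\Big(-\kappa\int_s^v\eta^{-1}\Big)\dd v,\qquad\bar\psi:=\max\psi\le\eta^*(t+\ell).
\]
Then $\dot\psi=\kappa\psi/\eta-1$. The process $M_s:=\chi_i(s)-\chi_i(t)+\kappa\int_t^s\chi_i/\eta$ is a martingale with jumps bounded by $1$ and $\mathrm{d}\langle M\rangle_s\le\mathrm{d}s/\eta(s)$. The product rule gives
\[
S_i(s)-S_i(t)=\psi(t)\chi_i(t)-\psi(s)\chi_i(s)+\int_t^s\psi\dd M .
\]
The last term has jumps bounded by $\bar\psi$. Its predictable variation is at most
\[
\bar\psi\int_t^{t+\ell}\frac\psi\eta=\frac{\bar\psi}\kappa\int_t^{t+\ell}(\dot\psi+1)\le\bar\psi\ell .
\]
For $4\bar\psi\le x\le\ell$, Bernstein's inequality at level $x/2$ yields
\begin{equation}\label{eq:tail}
\PP\Big(\max_{t\le s\le t+\ell}|S_i(s)-S_i(t)|\ge x\,\Big|\,\cF_t\Big)\le2\exp\Big(-\frac{x^2}{12\,\bar\psi\ell}\Big).
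\end{equation}
For $x>\ell$ the left side is zero. For $x\le\ell$ and $x<4\bar\psi$ the right side exceeds one. So \eqref{eq:tail} holds for all $x>0$, and the conditional $L^p$ norm of the maximum is at most $K(\bar\psi\ell)^{1/2}$. This proves (i) and the second part of (ii).

Now take $\ell=t$. For every $h>0$ we have $\psi(s)\le hs+t\exp(-\int_s^{(1+h)s}\eta^{-1})$. Hence \eqref{W} implies $\bar\psi/t\to0$, which proves the first part of (ii).

The integral in \eqref{AS} over $[2^n,2^{n+1}]$ is at least $(\log2)\exp(-2x2^n/\eta^*(2^n))$. So \eqref{AS} implies $\sum_n\exp(-x2^n/\eta^*(2^n))<\infty$ for every $x>0$. By \eqref{eq:tail},
\[
\PP\big(\eps_n\ge2^{-n/2}+x\big)\le2\Nsub\exp\Big(-\frac{x^2\,2^{n+1}}{24\,\eta^*(2^{n+1})}\Big),
\]
and the Borel--Cantelli lemma gives (iii).
\end{proof}

\subsection{Avoidance of saddle points}\label{subsec:saddle}
So far randomness has only served to balance the signal. We now show that it also restricts the possible limits.

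\begin{definition}\label{def:saddle}
A critical point $z$ of $f$ is an \emph{excited saddle} if there are $v\in\R^d$, $\nu>0$ and $i\in I$ such that
\[
\nabla^2f(z)v=-\nu F(z)v\qquad\text{and}\qquad\langle v,\nabla\Phi_i(z)\rangle\ne0 .
\]
\end{definition}

Local maxima are included, and the Hessian may be singular. If the Hessian has a negative eigenvalue, the condition only asks that one subset gradient lie outside a certain proper subspace. It then holds, for instance, if these gradients span $\R^d$.

\begin{proposition}\label{prop:saddle}
Let $z$ be an excited saddle. For every learning rate,
\[
\PP(\bsi\text{ is balanced and }m_t\to z)=0 .
\]
\end{proposition}

No lower bound on the size of the noise is needed, so $\eta$ may decay arbitrarily fast. We show that, when everything else is fixed, at most one value of a suitable late switching time keeps the solution near $z$.

\begin{proof}
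Choose coordinates with $Q(z)=\Id$, and put $H:=\nabla^2f(z)$ and $g_i:=\nabla\Phi_i(z)$. For $x\in\R^d$ let $x_-$ be the orthogonal projection onto the negative spectral subspace of $H$, and let $x_+:=x-x_-$. Choose $\nu>0$ with $\langle x_-,Hx_-\rangle\le-\nu|x_-|^2$ for all $x$. Some $(g_i)_-$ is nonzero and $\sum_ig_i=0$. Hence there are $i_1,i_2$ with $(g_{i_1}-g_{i_2})_-\ne0$.

\emph{Step 1: rescaling.} Put $\tau:=\log t$, $\sigma:=t^{-1/2}$ and $Z^{(j)}:=t^{1/2}e^{(j)}$. The matrix $Z=(Z^{(j)})_j$ lies in the linear space of matrices whose columns sum to zero, which we equip with the Frobenius norm. Define
\[
L_i^{(j)}:=\int_0^1DR_i(m+s\sigma Z^{(j)})Z^{(j)}\dd s,\qquad B_i:=\frac1{\Nens-1}\sum_jZ^{(j)}\otimes L_i^{(j)},
\]
and let $\bar L_i$ be the average of the $L_i^{(j)}$. Then $R_i(u^{(j)})=R_i(m)+\sigma L_i^{(j)}$. For $X:=(m,Z)$, equation \eqref{eq:flow} becomes $\mathrm{d}X/\mathrm{d}\tau=\cV_{\bsi(e^\tau)}(X,\sigma)$, where
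\[
\cV_i(X,\sigma):=\Big(-B_i\big(R_i(m)+\sigma\bar L_i\big),\ \big(\tfrac12Z^{(j)}-(1-\rho)B_i(L_i^{(j)}-\bar L_i)\big)_j\Big).
\]
These fields are $C^1$ up to and including $\sigma=0$. With $C(Z):=ZZ^\top/(\Nens-1)$,
\[
\cV_i(X,0)=\Big(-C(Z)\nabla\Phi_i(m),\ \tfrac12Z-(1-\rho)C(Z)F_i(m)Z\Big).
\]
Let $\bar\cV$ be the average of the $\cV_i(\cdot,0)$, and let $\cM:=\{(z,Z):C(Z)=\Id\}$. This set is compact. If the signal is balanced and $m_t\to z$, then $C(Z)=t\Ch_t\to\Id$ by \eqref{eq:GN}. Since $(z,C(Z)^{-1/2}Z)\in\cM$, it follows that $\operatorname{dist}(X_\tau,\cM)\to0$.

\emph{Step 2: a cone.} At $X=(z,Z)\in\cM$ we have $\nabla f(z)=0$ and $(1-\rho)F(z)=\frac12\Id$. So for $w=(x,\zeta)$,
\[
D\bar\cV(X)w=\Big(-Hx,\ A_Zx-\frac{(\zeta Z^\top+Z\zeta^\top)Z}{2(\Nens-1)}\Big),
\]
where the linear maps $A_Z$ are bounded on $\cM$. Note that $\langle\zeta,(\zeta Z^\top+Z\zeta^\top)Z\rangle=\frac12|\zeta Z^\top+Z\zeta^\top|^2\ge0$, again in the Frobenius norm. For $\vartheta\in(0,1)$ define
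\[
\fq(w):=|x_-|^2-\vartheta|x_+|^2-\vartheta^2|\zeta|^2 .
\]
Then $D\fq(w)[D\bar\cV(X)w]\ge2\nu|x_-|^2-2K\vartheta^2|x||\zeta|$. Using $2\vartheta^2|x||\zeta|\le\vartheta^{1/2}(\vartheta|x|^2+\vartheta^2|\zeta|^2)$, we obtain
\[
D\fq(w)[D\bar\cV(X)w]-\nu\fq(w)\ge(\nu-K\vartheta^{1/2})(\vartheta|x|^2+\vartheta^2|\zeta|^2).
\]
Also $\fq(\cV_{i_1}(X,0)-\cV_{i_2}(X,0))\ge|(g_{i_1}-g_{i_2})_-|^2-K\vartheta$. We can therefore fix $\vartheta$ so small that, for all $X\in\cM$ and all $w$,
\begin{equation}\label{eq:cone}
D\fq(w)[D\bar\cV(X)w]\ge\nu\fq(w)+c|w|^2,\qquad\fq\big(\cV_{i_1}(X,0)-\cV_{i_2}(X,0)\big)\ge c .
\end{equation}

\emph{Step 3: two solutions cannot differ by a vector in the cone.} In Steps 3 and 4, Landau symbols refer to $r\to0$ and are uniform in all other quantities. Let $\tau_1\ge-2\log r$, so that $\sigma\le r$ after $\tau_1$. Consider a signal with
\begin{equation}\label{eq:even}
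\Big|\int_\tau^{\tau+r}\chi_i(e^{\tau'})\dd\tau'\Big|\le r^2\qquad(i\in I,\ \tau\ge\tau_1).
\end{equation}
Let $X$ and $\tilde X$ be solutions on $[\tau_1,\infty)$ for this signal, both staying within distance $r$ of $\cM$. Put $w=(x,\zeta):=\tilde X-X$. We claim that $\fq(w_{\tau_1})\le0$ if $r$ is small enough.

Suppose that $\fq(w_\tau)>0$ for some $\tau\ge\tau_1$. Both means are within $r$ of $z$, so $|w_\tau|\le K|(x_\tau)_-|\le Kr$. The fields are bounded near $\cM$. Hence on $[\tau,\tau+r]$ both solutions stay within $Kr$ of one point $X^*\in\cM$, and there
\[
\frac{\mathrm{d}w}{\mathrm{d}\tau'}=\big(D_X\cV_{\bsi(e^{\tau'})}(X^*,0)+o(1)\big)w,\qquad|w_{\tau'}-w_\tau|\le Kr|w_\tau| .
\]
By \eqref{eq:even}, $w_{\tau+r}=w_\tau+rD\bar\cV(X^*)w_\tau+o(r)|w_\tau|$. For small $r$, \eqref{eq:cone} now gives
\[
\fq(w_{\tau+r})\ge(1+\nu r)\fq(w_\tau)+(cr-o(r))|w_\tau|^2\ge(1+\nu r)\fq(w_\tau).
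\]
Iterating, we find that $\fq(w)$ is unbounded. This contradicts $\fq(w)\le|x|^2\le4r^2$ and proves the claim.

\emph{Step 4: moving one switching time.} Fix a small $r$. For $k\ge2$ let $\mathcal E_k$ be the event that
\begin{itemize}
\item $\xi_{k-1}=i_1$, $\xi_k=i_2$, $T_{k-1}\ge r^{-2}$ and $\log(T_{k+1}/T_{k-1})\le r$;
\item \eqref{eq:even} holds with $\tau_1=\log T_{k+1}$;
\item $\operatorname{dist}(X_\tau,\cM)\le r$ for all $\tau\ge\log T_{k-1}$.
\end{itemize}
For a balanced signal, the integral in \eqref{eq:even} equals $\int_t^{e^rt}s^{-1}\dd S_i(s)$ with $t=e^\tau$, and it tends to zero by integration by parts. A balanced signal also has $T_{k+1}/T_k\to1$. The pattern $(i_1,i_2)$ occurs infinitely often in $(\xi_k)$ almost surely. By Step 1, the event in the proposition is thus contained in $\bigcup_k\mathcal E_k$, up to a null set.

Fix all $\xi_l$, and all $T_l$ with $l\ne k$. Suppose that two values $s<\tilde s$ of $\log T_k$ both lead to $\mathcal E_k$, with solutions $X$ and $\tilde X$. These solutions agree up to $s$. On $[s,\log T_{k+1}]$ they stay within $Kr$ of one point $X^*\in\cM$. On $[s,\tilde s]$ the first follows $\cV_{i_2}$ and the second follows $\cV_{i_1}$. On $[\tilde s,\log T_{k+1}]$ both follow $\cV_{i_2}$, which changes their difference by a relative amount $O(r)$. At $\tau_1=\log T_{k+1}$ we therefore have
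\[
\tilde X_{\tau_1}-X_{\tau_1}=(\tilde s-s)\big(\cV_{i_1}(X^*,0)-\cV_{i_2}(X^*,0)+o(1)\big).
\]
By \eqref{eq:cone}, $\fq$ is positive on this vector if $r$ is small. The two signals coincide after $\tau_1$, so this contradicts Step 3.

Hence at most one value of $T_k$ leads to $\mathcal E_k$. Given the other variables, $T_k$ has a density proportional to $1/\eta$ on $(T_{k-1},T_{k+1})$. Thus $\PP(\mathcal E_k)=0$ for every $k$.
\end{proof}

\subsection{Convergence analysis of EKI with subsampling}\label{subsec:main}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:land} hold, and let $\Nens\ge2$ and $\rho\in[0,1)$. Let $(u_t^{(j)})$ solve \eqref{eq:flow} for the index process with learning rate $\eta$.
\begin{enumerate}[(i)]
\item Suppose that the minimiser $u^*$ is the only critical point of $f$. If \eqref{W} holds, then $\|u_t^{(j)}-u^*\|_p\to0$ for all $p<\infty$, and in particular
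\begin{equation}\label{eq:Wconv}
\lim_{t\to\infty}\dW\big(\delta_{u^*},\mathcal L(u_t^{(j)})\big)=0\qquad(j\in J).
\end{equation}
Conversely, if $\nabla\Phi_i(u^*)\ne0$ for some $i$ and \eqref{eq:Wconv} holds for one $j$, then \eqref{W} holds.
\item If \eqref{AS} holds, then almost surely all particles converge to a common critical point of $f$, and this point is not an excited saddle. If $\eta(t)=O(t^\beta)$ for some $\beta<1$, this remains true without Assumption~\ref{ass:land}(ii).
\item If $\eta$ is monotone, \eqref{AS} fails, and the $\Phi_i$ have no common critical point, then almost surely no particle converges.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:window} we may replace the particles by their mean throughout.

(i) Assume \eqref{W} and fix $a>0$. The function $|\nabla f|/U$ is continuous and positive on $\{U\ge a\}$, and it is bounded away from zero at infinity. So \eqref{eq:contract} applies. We have $\max\{\theta U,a\}-a\le\theta(U-a)_+$. Hence $Y_n:=(U(m_{2^n})-a)_+$ satisfies $Y_{n+1}\le\theta Y_n+K\eps_n(1+a+Y_n)$. Each $Y_n$ is bounded and $\cF_{2^n}$-measurable, so Lemma~\ref{lem:conc}(ii) gives
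\begin{equation}\label{eq:Lp}
\|Y_{n+1}\|_p\le(\theta+K\bar\eps_n)\|Y_n\|_p+K(1+a)\bar\eps_n .
\end{equation}
Therefore $\|Y_n\|_p\to0$. As $a$ was arbitrary, $\|U(m_{2^n})\|_p\to0$, and \eqref{eq:shadow} extends this to $\|U(m_t)\|_p\to0$. For every $r>0$ there is $K_r$ with $|u-u^*|\le r+K_rU(u)$ for all $u$. Thus $\|m_t-u^*\|_p\to0$.

Now suppose that \eqref{W} fails and $\nabla\Phi_i(u^*)\ne0$. There are $h>0$, $A<\infty$ and $t_k\to\infty$ with $\int_{t_k}^{(1+h)t_k}\eta^{-1}\le A$. This remains true when $h$ is decreased, so we may assume that Lemma~\ref{lem:hold} applies with $z=u^*$. Since $\PP(\bsi(t_k)=i)\ge\PP(T_1\le t_k)/\Nsub$, the Markov property gives
\[
\liminf_{k\to\infty}\PP\big(\bsi=i\text{ on }[t_k,(1+h)t_k)\big)\ge e^{-A}/\Nsub .
\]
On this event, for large $k$, one of $m_{t_k}$ and $m_{(1+h)t_k}$ has distance at least $h^2/2$ from $u^*$. So $m_t$ does not converge to $u^*$ in probability.

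(ii) By Lemma~\ref{lem:conc}(iii) the signal is almost surely balanced, and Proposition~\ref{prop:path} gives convergence to a critical point. If $\eta(t)=O(t^\beta)$, then $\sum_n\E\eps_n<\infty$ by Lemma~\ref{lem:conc}(ii), and the second case of that proposition applies. The critical points are isolated and hence countable. Proposition~\ref{prop:saddle} therefore excludes all excited saddles simultaneously.

(iii) A bounded learning rate satisfies \eqref{AS}. So $\eta$ is nondecreasing and $\eta^*=\eta$. Let the integral in \eqref{AS} diverge for some $x>0$. Choose $h>0$ with $\kappa h(1+h)\le x$, and put $t_n:=(1+h)^n$. The probability $p_n$ that $[t_n,t_{n+1})$ contains no $T_k$ satisfies
\[
p_n\ge\exp\Big(-\frac{\kappa ht_n}{\eta(t_n)}\Big)\ge\exp\Big(-\frac{xt}{\eta(t)}\Big)\qquad\text{for all }t\in[t_{n-1},t_n].
\]
Integrating against $\mathrm{d}t/t$ shows that $\sum_np_n=\infty$. These events are independent, so almost surely infinitely many occur. All $T_k$ are finite, and hence $T_{k+1}\ge(1+h)T_k$ for infinitely many $k$. The $\xi_k$ are independent of $(T_k)$, so almost surely every $i\in I$ occurs as $\xi_k$ for infinitely many of these $k$.

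On such a path suppose that $m_t\to z$. Choose $i$ with $\nabla\Phi_i(z)\ne0$. Then Lemma~\ref{lem:hold}, applied with $\min\{h,h_0\}$, gives a contradiction.
\end{proof}

\begin{remark}
Every bounded learning rate satisfies \eqref{W} and \eqref{AS}. By Remark~\ref{rem:ass}, Theorem~\ref{thm:main} therefore contains \cite[Theorem 4.5]{HHKMSS}. It strengthens the conclusion there to convergence almost surely and in every $L^p$. If each critical point is either a local minimiser or an excited saddle, part (ii) gives almost sure convergence to a local minimiser in $\mathcal B$.
\end{remark}

\subsection{Rate of convergence}\label{subsec:rate}
Suppose now that $u^*$ is the only critical point of $f$ and that $H:=\nabla^2f(u^*)$ is positive definite. Put
\[
Q:=Q(u^*),\qquad g_i:=\nabla\Phi_i(u^*),\qquad\Sigma:=\frac1\Nsub\sum_ig_i\otimes g_i .
\]
The matrix $QH$ is similar to $Q^{1/2}HQ^{1/2}$. We denote its smallest eigenvalue by $\lambda>0$.

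\begin{theorem}\label{thm:rate}
In this setting let Assumptions~\ref{ass:reg} and~\ref{ass:land} hold, and let $0<\gamma<\min\{\lambda,\frac12\}$ and $j\in J$.
\begin{enumerate}[(i)]
\item If $\eta(t)=O(t^{1-2\gamma})$, then $\|u^{(j)}_t-u^*\|_p=O(t^{-\gamma})$ for every $p<\infty$.
\item If $\eta(t)\sim\eta_0t^{1-2\gamma}$ with $\eta_0>0$, then $t^\gamma(u_t^{(j)}-u^*)$ converges in distribution to $\Xi\sim\mathcal N(0,V)$, where $V$ is the unique solution of
\begin{equation}\label{eq:lyap}
(QH-\gamma\Id)V+V(HQ-\gamma\Id)=\frac{2\eta_0}\kappa\,Q\Sigma Q .
\end{equation}
Moreover,
\[
\lim_{t\to\infty}t^{q\gamma}\,\dW\big(\delta_{u^*},\mathcal L(u_t^{(j)})\big)=\E|\Xi|^q,
\]
and this limit is positive unless all $g_i$ vanish.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\gamma<\frac12$, \eqref{eq:window} allows us to consider $x_t:=m_t-u^*$ instead of the particles. Equation \eqref{eq:lyap} transforms correctly under linear changes of coordinates, so in Steps 1--4 we take $Q=\Id$. Then $|(s/t)^H|\le(s/t)^\lambda$ for $s\le t$. Steps 1--3 use only the hypothesis of (i).

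\emph{Step 1: a first polynomial rate.} As $H$ is positive definite, we have $|\nabla f|\ge\mu U$ for some $\mu>0$ and $|u-u^*|\le KU(u)$ on all of $\R^d$. So \eqref{eq:Lp} holds with $a=0$ and $\bar\eps_n=K2^{-n\gamma}$. Choose $b\in(0,\gamma]$ with $2^{-b}>\theta$. Then \eqref{eq:Lp} and \eqref{eq:shadow} give
\begin{equation}\label{eq:boot}
\|x_t\|_p=O(t^{-b})\qquad\text{for every }p<\infty .
\end{equation}

\emph{Step 2: linearisation.} Assume \eqref{eq:boot} for some $b\in(0,\gamma]$. By \eqref{eq:GN} and Lemma~\ref{lem:conc}(i), $\|t\Ch_t-\Id\|_p=O(t^{-b})$ for every $p$. Since $\sum_i\chi_i(t)g_i=g_{\bsi(t)}$, we can write \eqref{eq:mean} as
\[
\dot x_t=-\frac{Hx_t}t-\frac{g_{\bsi(t)}}t-\sum_i\chi_i(t)k_i(t)+r_t,
\]
where
\[
k_i(t):=\Ch_t\nabla\Phi_i(m_t)-\frac{g_i}t,\qquad r_t=\frac{Hx_t}t-\Ch_t\nabla f(m_t)+O\Big(\frac{1+|x_t|}{t^{3/2}}\Big).
\]
For every $\omega>0$ there is $K_\omega$ with $|\nabla f(u^*+x)-Hx|\le\omega|x|+K_\omega|x|^2$ for all $x$. H\"older's inequality and Lemma~\ref{lem:cov} then give, for $t\ge1$,
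\begin{equation}\label{eq:kr}
\|k_i(t)\|_p\le Kt^{-1-b},\quad\|\dot k_i(t)\|_p\le Kt^{-2},\quad
\|r_t\|_p\le\frac{\omega\|x_t\|_p}t+K_\omega\big(t^{-1-2b}+t^{-3/2}\big).
\end{equation}
Variation of constants yields
\begin{equation}\label{eq:voc}
x_t=t^{-H}x_1-\mathcal Y_t-\sum_i\int_1^t\chi_i(s)\Big(\frac st\Big)^Hk_i(s)\dd s+\int_1^t\Big(\frac st\Big)^Hr_s\dd s,
\end{equation}
with
\[
\mathcal Y_t:=\int_1^t\Big(\frac st\Big)^Hg_{\bsi(s)}\frac{\mathrm{d}s}s .
\]

We bound the oscillating integrals as follows. Let $1\le s\le s'\le2s$ and $0<\ell\le s$. Let $\phi$ be a random absolutely continuous function on $[s,s']$ with $\|\phi(v)\|_{2p}\le A$ and $\|\dot\phi(v)\|_{2p}\le A/\ell$. Cut $[s,s']$ into at most $2s/\ell$ intervals of length at most $\ell$, and integrate by parts on each. By H\"older's inequality and Lemma~\ref{lem:conc}(i), each interval contributes at most $KA(s^{1-2\gamma}\ell)^{1/2}$ in $L^p$. Hence
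\[
\Big\|\int_s^{s'}\chi_i\phi\Big\|_p\le KA\,s^{1-\gamma}(s/\ell)^{1/2}.
\]
Take $s=2^n\le t$ and $s'=\min\{2s,t\}$. For $\phi(v)=(v/t)^Hg_i/v$ we use $A=K(s/t)^\lambda s^{-1}$ and $\ell=s$, and obtain the bound $K(s/t)^\lambda s^{-\gamma}$. For $\phi(v)=(v/t)^Hk_i(v)$, \eqref{eq:kr} allows $A=K(s/t)^\lambda s^{-1-b}$ and $\ell=s^{1-b}$, and we obtain $K(s/t)^\lambda s^{-\gamma-b/2}$.

Now sum over $n$ and use $\gamma<\lambda$. This shows that $\|\mathcal Y_t\|_p=O(t^{-\gamma})$, and that the sum over $i$ in \eqref{eq:voc} is $o(t^{-\gamma})$ in $L^p$. The term $t^{-H}x_1$ and the contribution of $t^{-3/2}$ in \eqref{eq:kr} are also $o(t^{-\gamma})$. For each fixed $\omega$ we conclude that
\begin{equation}\label{eq:rem}
\|x_t+\mathcal Y_t\|_p\le o(t^{-\gamma})+\int_1^t\Big(\frac st\Big)^\lambda\big(\omega\|x_s\|_p+K_\omega s^{-2b}\big)\frac{\mathrm{d}s}s .
\end{equation}

\emph{Step 3: improving the exponent.} Let $b':=\min\{2b,\gamma\}$ and $\omega:=(\lambda-\gamma)/2$. The quantity $N_T:=\sup_{1\le t\le T}t^{b'}\|x_t\|_p$ is finite. By \eqref{eq:rem},
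\[
N_T\le K+\frac{\omega}{\lambda-b'}N_T\le K+\frac12N_T,
\]
with $K$ independent of $T$. So \eqref{eq:boot} holds with $b'$ in place of $b$. After finitely many repetitions we reach $b=\gamma$, which proves (i). With $b=\gamma$, \eqref{eq:rem} gives $\limsup_tt^\gamma\|x_t+\mathcal Y_t\|_p\le K\omega$ for every $\omega>0$, with $K$ independent of $\omega$. Thus
\begin{equation}\label{eq:equiv}
\|x_t+\mathcal Y_t\|_p=o(t^{-\gamma}).
\end{equation}

\emph{Step 4: the Gaussian limit.} Let $\Lambda(t):=\kappa\int_0^t\eta^{-1}\sim\kappa t^{2\gamma}/(2\gamma\eta_0)$. The variables $E_k:=\Lambda(T_{k+1})-\Lambda(T_k)$ are independent and standard exponential. Almost surely $\Lambda(T_k)\sim k$, and hence
\[
T_k^{2\gamma}\sim\frac{2\gamma\eta_0}\kappa k,\qquad\log\frac{T_{k+1}}{T_k}\sim\frac{E_k}{2\gamma k}.
\]
The second relation holds because $\kappa s/\eta(s)\sim2\gamma k$ uniformly on $[T_k,T_{k+1}]$. Let $n=n(t)$ satisfy $T_n\le t<T_{n+1}$, so that $n\sim\Lambda(t)$.

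Use an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_l$. The $l$-th coordinate of $\mathcal Y_t$ is $\sum_{k=0}^nw_{k,l}\,(g_{\xi_k})_l$, where
\[
w_{k,l}:=\int_{[T_k,T_{k+1}]\cap[1,t]}\Big(\frac st\Big)^{\lambda_l}\frac{\mathrm{d}s}s .
\]
As $k\to\infty$, uniformly over all $t$ with $n(t)>k$,
\[
w_{k,l}=(1+o(1))\Big(\frac kn\Big)^{\lambda_l/(2\gamma)}\frac{E_k}{2\gamma k}.
\]
For $k=n$ the right side is an upper bound. For fixed $k$ we have $\sqrt n\,w_{k,l}=O(t^{\gamma-\lambda})\to0$.

For $\alpha>-1$, the strong law and summation by parts give $n^{-\alpha-1}\sum_{k=1}^nk^\alpha E_k^2\to2/(\alpha+1)$ almost surely. This also implies $n^{-\alpha-1}\max_{1\le k\le n}k^\alpha E_k^2\to0$. We apply these facts with $\alpha=(\lambda_l+\lambda_{l'})/(2\gamma)-2>-1$. Almost surely,
\[
t^{2\gamma}\sum_{k=0}^nw_{k,l}w_{k,l'}\to\frac{2\eta_0/\kappa}{\lambda_l+\lambda_{l'}-2\gamma},\qquad t^\gamma\max_{k\le n}w_{k,l}\to0 .
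\]
Given $(T_k)$, the vectors $g_{\xi_k}$, $k\ge1$, are independent, bounded and centred, with covariance $\Sigma$. By Lindeberg's theorem, the conditional law of $t^\gamma\mathcal Y_t$ converges almost surely to the centred Gaussian law with covariance
\[
V_{ll'}=\frac{2\eta_0}\kappa\,\frac{\Sigma_{ll'}}{\lambda_l+\lambda_{l'}-2\gamma}.
\]
This is the unique solution of \eqref{eq:lyap}. By dominated convergence the unconditional law has the same limit, and by \eqref{eq:equiv} so does the law of $t^\gamma x_t$.

Finally, in the original coordinates,
\[
t^{q\gamma}\dW\big(\delta_{u^*},\mathcal L(u_t^{(j)})\big)=\E\min\big\{t^{q\gamma},|t^\gamma(u_t^{(j)}-u^*)|^q\big\}.
\]
Part (i) gives uniform integrability, so this tends to $\E|\Xi|^q$. By \eqref{eq:lyap}, $V=0$ only if $\Sigma=0$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Learning rates]
Condition \eqref{W} holds whenever $\eta(t)=o(t)$. For monotone $\eta$ the converse holds too, since a nondecreasing $\eta$ has $\int_t^{2t}\eta^{-1}\le t/\eta(t)$. Condition \eqref{AS} holds if $\eta(t)=o(t/\log\log t)$, and it fails if $\eta(t)\ge ct/\log\log t$ for large $t$. Suppose that $f$ is strongly convex and some $g_i$ is nonzero. A monotone $\eta(t)\sim t/\log\log t$ then gives particles that converge in every $L^p$, although almost no trajectory converges.

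Now let $\eta(t)=(1+t)/w(t)$, where $w$ is positive and continuous and increases to infinity arbitrarily slowly. Then \eqref{W} holds, and the expected number of switches up to time $T$ is at most $w(T)\log(1+T)$. Conversely, \eqref{W} forces this expectation to grow faster than $\log T$. Under the hypothesis $\eta(t)\to0$ of \cite{HLS,HHKMSS} it grows faster than $T$.
\end{example}

\begin{example}[A trap for the EKI with full data]
Let $d=1$, $\Nsub=2$, $C_0=1$, $y=0$ and $G_{1,2}(u)=2\cos u\pm\sin u$. Then $2f(u)=1+3\cos^2u+u^2$. The critical points solve $2u=3\sin2u$. They are a local maximum at $0$ and two global minimisers $\pm u^*$, with $u^*\approx1.14$. Since $f''(0)=-2$ and $\Phi_1'(0)=2$, the origin is an excited saddle.

Start from two particles $\pm a$ with $a\ne0$. The reflection $u\mapsto-u$ exchanges $G_1$ and $G_2$, so the EKI with full data keeps the two particles symmetric. By Lemma~\ref{lem:cov} they collapse onto the local maximum. With subsampling and any learning rate that satisfies \eqref{AS}, Theorem~\ref{thm:main}(ii) shows that the same ensemble converges almost surely to a global minimiser.
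\end{example}

\begin{example}[Error per switch]
The number $n_t$ of switches up to time $t$ is a Poisson process with intensity $1/\eta$, so $n_t\sim\int_0^t\eta^{-1}$ almost surely. In the setting of Theorem~\ref{thm:rate}(ii),
\[
\sqrt{n_t}\,(u_t^{(j)}-u^*)\to\mathcal N\Big(0,\frac V{2\gamma\eta_0}\Big)\quad\text{in distribution}.
\]
On the other hand, the lower bound in \eqref{eq:cov} gives $\max_j|u_t^{(j)}-u^*|\ge c(1+t)^{-1/2}$ for every signal. If $\eta(t)\to0$, then $n_t/t\to\infty$, and so $\sqrt{n_t}\max_j|u_t^{(j)}-u^*|\to\infty$ almost surely. For the choice $\eta(t)=(at+b)^{-1}$ of \cite{HHKMSS}, the largest particle error is at least of order $n_t^{-1/4}$.

If $G$ is linear, then $H=F$ and $QH=\lambda\Id$ with $\lambda=1/(2(1-\rho))$. The limit covariance becomes
\[
\frac V{2\gamma\eta_0}=\frac{\lambda^2}{2\kappa\gamma(\lambda-\gamma)}\,H^{-1}\Sigma H^{-1}.
\]
For $\rho=0$ it is smallest at $\gamma=\frac14$, that is, for waiting times that grow like $\sqrt t$.
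\end{example}

\section{Conclusions}\label{sec:conclusion}
Ensemble collapse already supplies the decaying step size that subsampling needs. For monotone learning rates, convergence in Wasserstein distance requires exactly $\eta(t)=o(t)$, while the threshold for almost sure convergence is $t/\log\log t$. Neither a large ensemble nor convexity of the subset potentials is needed, and the random switching times exclude excited saddles as limits.

Three limitations remain. The necessity of \eqref{AS} is proved only for monotone learning rates. The Gaussian limit covers the range $\gamma<\min\{\lambda,\frac12\}$, in which the subsampling noise dominates the other errors. Finally, all results concern the continuous-time dynamics with a smooth forward operator, and they count data switches rather than steps of an ODE solver.

\end{document}
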